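\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\dist}{\underline{d}}

\title{\uppercase{A Three-Point Proof of the Convergence of UP-EGO}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The UP-EGO algorithm of Ben Salem, Roustant, Gamboa and Tomaso minimizes an
expensive function with the help of an arbitrary surrogate model. Its sampling
criterion is a weighted average over leave-one-out sub-models, plus a distance
term. Its authors proved that every global minimizer is adherent to the
sampled points when the surrogate model is interpolating, continuous and
bounded. Their proof rests on a decay estimate for the weights.

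We give a proof of a few lines that needs no lemma. When three sampled points
lie in a small ball, each sub-model used to select the last one interpolates
at one of the other two. Hence no sub-model predicts a significant improvement
there, and the weights play no role. The theorem follows for arbitrary
probability weights and without the boundedness assumption.
\end{abstract}

\textbf{keywords} Surrogate models, Cross-validation, Global optimization

\section{Introduction}

When each evaluation of a function $s$ requires a long simulation, it is
common to let a surrogate model $\hat s$ decide where to evaluate next. The
Efficient Global Optimization (EGO) algorithm of Jones et al.~\cite{jones}
does so by maximizing the expected improvement under a Gaussian process model.
Ben Salem et al.~\cite{up} replace the Gaussian law by the Universal
Prediction (UP) distribution, which is carried by the predictions of the
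leave-one-out sub-models. The resulting algorithm, UP-EGO, can be run with any
surrogate model. Their main theorem \cite[Theorem~5.6]{up} states that, under
three assumptions on $\hat s$, it samples arbitrarily close to every global
minimizer.\footnote{Statement numbers and comparisons refer to the arXiv
version of \cite{up}, dated December 2015.}

Results of this kind follow a common pattern. Vazquez and Bect \cite{vb} prove
the density of the points generated by expected improvement, for a class of
fixed covariances, by showing that the maximum of the criterion tends to zero
along a convergent subsequence of these points. Bull \cite{bull} obtains
convergence rates in the Gaussian setting. Chen and Lam \cite{chenlam} turn
the pattern into axioms that cover non-Gaussian criteria. One of their axioms
is that the criterion vanishes along convergent sequences, which for UP-EGO is
precisely the point to be proved. The obstacle is that a sub-model may ignore
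the very observation near which the algorithm returns. In \cite{up}, this
sub-model is treated separately, by showing that its weight is small and using
a bound on its prediction. We know of no other complete proof of the theorem.

In this paper, we keep the pattern of \cite{vb,up} and remove the obstacle by
waiting for one more return. A sub-model omits a single observation, so it
cannot ignore two earlier visits to the same ball. One inequality then covers
all the sub-models at once.

Section~\ref{sec:notations} fixes the notations. Section~\ref{sec:opt}
recalls the algorithm, states the theorem and compares the two arguments.
Section~\ref{sec:conclusion} concludes. The proofs, which use no result from
the references, are in Section~\ref{sec:proofs}.

\section{Background and notations}\label{sec:notations}

\subsection{General notation}

We use the notations of \cite{up}. The space $\mathbb{R}^p$ carries a distance
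$d$, the set $\X\subset\mathbb{R}^p$ is nonempty and compact for $d$, and $s$
is a real function on $\X$. The distance from $\x$ to a set $A\subset\X$ is
$\dist_A(\x)=\inf_{\x'\in A}d(\x,\x')$.

A \emph{dataset} $\Z$ is a finite list of observations $(\x_j,y_j)$, with
design points $\x_j\in\X$ and responses $y_j=s(\x_j)$. A surrogate model
$\hat s$ assigns to each dataset a function $\hat s_{\Z}:\X\to\mathbb{R}$.
Given a sequence $(\x_j)_{j\geq1}$ in $\X$, we write $\Z_n$ for its first $n$
observations, and
\[
 \mathbf{X}_n=\{\x_1,\dots,\x_n\},\qquad
 S=\{\x_j: j\geq 1\},\qquad
 y_n^\star=\min_{j\leq n}y_j .
\]

\subsection{Cross-validation}

For $1\leq i\leq n$, the sub-model $\hat s_{n,-i}$ is the function that
$\hat s$ assigns to $\Z_n$ deprived of its $i$-th observation. The UP
distribution at $\x$ gives a weight $w_{i,n}(\x)$ to the prediction
$\hat s_{n,-i}(\x)$. We only assume that
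\begin{equation}\label{eq:weights}
 w_{i,n}(\x)\geq0,\qquad \sum_{i=1}^n w_{i,n}(\x)=1 .
\end{equation}
The convergence theorem of \cite{up} concerns the particular case where
$w_{i,n}(\x)$ is proportional to $1-\exp(-d(\x,\x_i)^2/\rho^2)$, for a fixed
$\rho>0$.

\section{Empirical Efficient Global Optimization}\label{sec:opt}

\subsection{UP-EGO algorithm}

Fix an exploration parameter $\delta>0$. The empirical expected improvement
and the sampling criterion of \cite{up} are
\begin{align}
 EEI_n(\x)&=\sum_{i=1}^n w_{i,n}(\x)\,
   \max\big(y_n^\star-\hat s_{n,-i}(\x),0\big),\label{eq:eei}\\
 \kappa_n(\x)&=EEI_n(\x)+\delta\,\dist_{\mathbf{X}_n}(\x).\label{eq:kappa}
\end{align}
An infinite sequence $(\x_j)_{j\geq1}$ is \emph{generated by
UP-EGO$(\hat s)$} from the initial design $\x_1,\dots,\x_{n_0}$, where
$n_0\geq2$, if
\begin{equation}\label{eq:rule}
 \kappa_n(\x_{n+1})=\max_{\x\in\X}\kappa_n(\x)
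 \qquad\text{for all } n\geq n_0 .
\end{equation}
Ties may be broken in any way.

\subsection{UP-EGO convergence}

\begin{definition}\label{def:interp}
The model $\hat s$ is interpolating if $\hat s_{\Z}(\x)=s(\x)$ for every
dataset $\Z$ and every design point $\x$ of $\Z$.
\end{definition}

\begin{definition}\label{def:cont}
The model $\hat s$ is continuous if, for every $\x\in\X$ and $\varepsilon>0$,
there is $r>0$ such that $|\hat s_{\Z}(\x)-\hat s_{\Z}(\x')|<\varepsilon$ for
every dataset $\Z$ with at least two observations and every $\x'\in\X$ with
$d(\x,\x')<r$.
\end{definition}

These are Definitions 5.3 and 5.5 of \cite{up}, required here only for
responses that come from $s$. The third assumption of \cite{up}, boundedness,
asks that for continuous $s$ the functions $\hat s_{\Z}$ take their values in
a common interval $[L,U]$. We do not use it.

\begin{theorem}\label{thm:main}
Suppose that $\hat s$ is interpolating and continuous and that the weights
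satisfy Equation~\eqref{eq:weights}. Then, for every sequence generated by
UP-EGO$(\hat s)$, the set $S$ is dense in $\X$. In particular, every global
minimizer $\x^\star$ of $s$ is adherent to $S$.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~5.6]{up}. It also allows $\rho$
to depend on the current design. This is what \cite[Section~3.1]{up}
recommends in practice, although $\rho$ is held fixed in the convergence
analysis of that paper.

As a by-product, the same argument gives an explicit budget when the
sub-models share a Lipschitz constant.

\begin{proposition}\label{prop:rate}
Let $\X=[-1,1]^p$ with the Euclidean distance. Consider a sequence generated
by UP-EGO$(\hat s)$, with $\hat s$ interpolating and weights satisfying
Equation~\eqref{eq:weights}. If all its sub-models are $K$-Lipschitz, then for
every integer $q\geq1$ and $m=n_0+2q^p$,
\[
 \max_{\x\in\X}\dist_{\mathbf{X}_m}(\x)\leq
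 \Big(1+\frac K\delta\Big)\frac{2\sqrt p}{q}.
\]
\end{proposition}

\subsection{Discussion}

The proof in \cite{up} compares a new point with \emph{one} earlier point
$\x_j$ close to it. Interpolation and continuity control every sub-model
except $\hat s_{n,-j}$. This exception calls for three more steps:
\begin{itemize}
\item a lower bound, uniform in $n$ and $\x$, on the sum that normalizes the
weights;
\item the resulting estimate $w_{j,n}(\x)\leq\theta\,d(\x,\x_j)^2$ for some
constant $\theta$ \cite[Lemma~5.2]{up};
\item a splitting of the sum \eqref{eq:eei}, in which the exceptional term is
bounded by its weight times $U-L$.
\end{itemize}
A comment in the arXiv source file of \cite{up} sketches a variant based on
the equicontinuity of the family $(\kappa_n)$. Proving this equicontinuity
also requires control of the weights.

With \emph{two} earlier points there is no exceptional sub-model, and all
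these steps disappear. This observation is our contribution. The use of a
cluster point goes back at least to \cite{vb}. The bound on a sub-model that
interpolates nearby and the final comparison with the distance term are those
of \cite{up}. Density is also implicit in \cite{up}, whose proof never uses
the minimality of $\x^\star$.

\section{Conclusion}\label{sec:conclusion}

Beyond interpolation, continuity and the distance term, the convergence of
UP-EGO depends on a single feature of leave-one-out cross-validation: out of
any two observations, each sub-model keeps at least one. The weights can
therefore be chosen on practical grounds alone. The restrictive assumption,
here as in \cite{up}, is Definition~\ref{def:cont}, which is uniform over
datasets and has to be checked for the model and the function at hand.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
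Let $\varepsilon>0$. Since $\X$ is compact, the sequence has a cluster point.
By Definition~\ref{def:cont}, this point is the center of an open ball $B$ of
$\X$, of radius at most $\varepsilon$, on which every $\hat s_{\Z}$ built from
at least two observations varies by at most $2\varepsilon$. The sequence
visits $B$ infinitely often, so we can choose $n_0<j<k\leq n$ with
$\x_j,\x_k,\x_{n+1}\in B$.

Each sub-model $\hat s_{n,-i}$ omits only one of the $n\geq3$ observations, so
it interpolates at $\x_\ell$ for some $\ell\in\{j,k\}$. Hence
\begin{equation}\tag{i}\label{eq:i}
 y_n^\star\leq y_\ell=\hat s_{n,-i}(\x_\ell)
 \leq\hat s_{n,-i}(\x_{n+1})+2\varepsilon .
\end{equation}
Thus $EEI_n(\x_{n+1})$ is an average of numbers in $[0,2\varepsilon]$. For
every $\x\in\X$, the inequality $EEI_n(\x)\geq0$ and
Equation~\eqref{eq:rule} now give
\begin{equation}\tag{ii}\label{eq:ii}
 \delta\,\dist_S(\x)\leq\kappa_n(\x)\leq\kappa_n(\x_{n+1})
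 \leq2\varepsilon+\delta\,d(\x_{n+1},\x_k)\leq2(1+\delta)\varepsilon .
\end{equation}
As $\varepsilon$ is arbitrary, $\dist_S(\x)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We replace the cluster point by counting points in a finite cover, a device
used for expected improvement in \cite{bull}. Cover $\X$ by $q^p$ cubes of
diameter $r=2\sqrt p/q$. Among the $2q^p+1$ indices $n_0+1,\dots,m+1$, there
are three, $j<k<n+1$, whose points lie in the same cube. Then \eqref{eq:i}
holds with $Kr$ in place of $2\varepsilon$, so that $EEI_n(\x_{n+1})\leq Kr$.
Since $n\leq m$, we get as in \eqref{eq:ii}, for every $\x\in\X$,
\[
 \delta\,\dist_{\mathbf{X}_m}(\x)\leq\kappa_n(\x)\leq\kappa_n(\x_{n+1})
 \leq Kr+\delta r .\qedhere
\]
\end{proof}

\end{document}
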